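# Best-case convergence speed of regularized Gaussian belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract** Slow Gaussian belief propagation (sGaBP) solves a positive definite linear system by message passing, using a regularization parameter λ to secure convergence. We determine how fast it can be. We consider synchronous updates, precision matrices with unit diagonal and condition number κ, and a fixed λ for which the messages are proper and the iteration is stable. For each λ with |λ − 3| < 2√3 we construct matrices of arbitrarily large κ, with dimension polynomial in κ, on which sGaBP needs O(log κ) iterations for every right-hand side. The conjugate gradient method needs Ω(√κ) iterations for some right-hand side and, when λ > 0, ordinary belief propagation breaks down. The logarithmic order is optimal for λ ≠ 0. In the limit of small off-diagonal entries the range of λ is also exact: the best-case iteration count has order √κ at its endpoints and order κ outside it. For λ ≥ 7 every matrix, whatever the size of its entries, has a right-hand side requiring at least κ/128 − 2 iterations.

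**Keywords** Belief propagation · Gaussian distributions · Regularization · Conjugate gradient · Lower bounds

## 1 Introduction

Gaussian belief propagation (GaBP) approximates the marginals of a Gaussian distribution with precision matrix $S$ and potential vector $b$. When it converges, its posterior means solve $S\mu=b$, but on loopy graphs it may diverge. Kamper et al. (2018) addressed this by adding at each node a quadratic penalty of strength $\lambda$, centred at the previous posterior mean. They called the method slow Gaussian belief propagation (sGaBP) and proved that it converges to the exact means for large enough $\lambda$.

Their theory and their experiments suggest different answers as to its speed. For fixed $S$ with smallest eigenvalue $\sigma$, the convergence factor is $1-\sigma/\lambda+O(\lambda^{-2})$ as $\lambda\to\infty$, which is the rate of gradient descent. Yet with $\lambda$ tuned, sGaBP kept pace with the conjugate gradient (CG) method in their simulations. One may ask how much tuning can gain, and in particular whether the $\sqrt\kappa$ dependence of CG on the condition number $\kappa$ is the limit.

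In this article we show that it is not. We normalize $S$ to have unit diagonal and consider a fixed $\lambda$ for which the synchronous iteration is proper and stable. The answer is governed by the interval

$$3-2\sqrt3<\lambda<3+2\sqrt3, \tag{1}$$

roughly $-0.464<\lambda<6.464$. For each $\lambda$ in (1) we construct matrices on which the convergence factor stays bounded away from one as $\kappa\to\infty$. On these matrices sGaBP needs $O(\log\kappa)$ iterations for every $b$, while CG needs $\Omega(\sqrt\kappa)$ for some $b$. On forests, unregularized GaBP terminates and can beat CG for that simple reason. Our examples are highly loopy, and for $\lambda>0$ they cannot be handled without regularization.

We complement the construction with lower bounds that hold matrix by matrix, for a suitable $b$. They show that $\log\kappa$ is optimal for $\lambda\neq0$, and that (1) cannot be enlarged when the off-diagonal entries are small. They also show that once the largest eigenvalue of $S$ reaches 16, no stable choice of $\lambda$ improves on the order $\kappa$ of gradient descent.

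## 2 Literature review

Weiss and Freeman (2001) proved that converged GaBP has exact means, and Malioutov et al. (2006) proved convergence for walk-summable matrices. Rate bounds under walk-summability and a block version of it were given by Zhang and Fu (2019) and Kamper et al. (2019). Watanabe (2026) studies the fixed points of the precision equations, in which the means play no part.

Several variants modify the iteration. The convergence fix of Johnson et al. (2009) solves a sequence of diagonally loaded systems. Relaxed GaBP (El-Kurdi et al. 2012) changes the mean updates and keeps the precision updates. Kamper et al. (2020) extended sGaBP to nodes of arbitrary size. We know of no earlier proof that sGaBP can beat the square-root order on matrices requiring regularization.

The closest acceleration result is due to Rebeschini and Tatikonda (2017). They reduce min-sum splitting for the consensus problem to a two-step iteration on the nodes and obtain a square-root speed-up. We also pass to a two-step iteration, whose memory term is analogous to the Onsager correction in approximate message passing (Donoho et al. 2009). Our further gain comes from letting the momentum exceed one at some nodes.

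We use three other known ideas. Weighted shifts can combine a small spectral radius with a large resolvent (see Trefethen and Embree 2005). Eliminating edge variables from an eigenvalue equation underlies the weighted Ihara–Bass formula (Watanabe and Fukumizu 2009). The lower bound for CG is the classical Chebyshev argument (Greenbaum 1979). Since our matrices form a special family, there is no conflict with worst-case lower bounds for matrix-vector algorithms (Dereziński et al. 2026).

## 3 Message updates

Throughout, a *precision matrix* is a symmetric positive definite $p\times p$ matrix $S$ with unit diagonal. Its extreme eigenvalues are $\sigma\le1\le\Lambda$. We write

$$\kappa=\Lambda/\sigma,\qquad \theta=\max_{i\ne j}|S_{ij}|<1,\qquad \mu=S^{-1}b,\qquad a=1+\lambda .$$

Norms are Euclidean or spectral, a prime on a matrix or vector denotes transposition, and $\rho(\cdot)$ is the spectral radius. Messages are indexed by ordered pairs of neighbours, that is, by $i\neq j$ with $S_{ij}\ne0$.

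Synchronous sGaBP (Kamper et al. 2018, Algorithm 1) starts from $Q^{(0)}_{ij}=V^{(0)}_{ij}=0$ and $\mu^{(-1)}=0$. For $n\ge0$ it computes

$$d_i^{(n)}=a+\sum_jQ_{ji}^{(n)},\qquad A_{ij}^{(n)}=d_i^{(n)}-Q_{ji}^{(n)},\qquad Q_{ij}^{(n+1)}=-\frac{S_{ij}^2}{A_{ij}^{(n)}}, \tag{2}$$

$$d_i^{(n)}\mu_i^{(n)}=\lambda\mu_i^{(n-1)}+b_i+\sum_jV_{ji}^{(n)},\qquad V_{ij}^{(n+1)}=-\frac{S_{ij}}{A_{ij}^{(n)}}\Big(d_i^{(n)}\mu_i^{(n)}-V_{ji}^{(n)}\Big). \tag{3}$$

Here $d_i^{(n)}$ is the posterior precision of node $i$ plus $\lambda$. Ordinary GaBP is the case $\lambda=0$.

We call the messages *proper* if $\inf_{i,n}d_i^{(n)}>0$. By induction the $Q_{ij}^{(n)}$ are then non-positive and non-increasing in $n$, and $A_{ij}^{(n)}\ge d_i^{(n)}$. The quantities in (2) therefore decrease to limits $d_i,A_{ij},Q_{ij}$. With these limits inserted, (3) is an affine map $(V^{(n)},\mu^{(n-1)})\mapsto(V^{(n+1)},\mu^{(n)})$. Its linear part is the linear-update matrix $L$ of Kamper et al. (2018).

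We call $\lambda$ *admissible* for $S$ if the messages are proper and $\rho(L)<1$. Speed is measured by

$$N(S,\lambda)=\min\Big\{n\ge0:\ \|\mu^{(n)}-\mu\|\le\tfrac12\|\mu\|\ \text{ for every } b\Big\}.$$

## 4 Convergence analysis

We first rewrite the mean updates, and then give the construction and the lower bounds. All proofs are in Appendix 1.

### 4.1 The mean components

Set $\mu^{(-2)}=0$, $e_n=\mu^{(n)}-\mu$, $w_n=e_n-e_{n-2}$, $D_n=\operatorname{diag}(d_i^{(n)})$ and $T_n=aI-D_n$. Define

$$E_{ij}^{(n)}=V_{ij}^{(n)}+S_{ij}\mu_i^{(n-1)}-Q_{ij}^{(n)}\mu_j^{(n-2)},\qquad f_{n,i}=\sum_jE_{ji}^{(n)} .$$

**Lemma 1** *Suppose that $d_i^{(n)}\ge\underline d>0$ and $\sum_{j\ne i}S_{ij}^2\le s$ for all $i,n$. Then $E^{(0)}=0$ and*

$$D_ne_n=(aI-S)e_{n-1}-T_ne_{n-2}+f_n, \tag{4}$$

$$E_{ij}^{(n+1)}=\frac{S_{ij}}{A_{ij}^{(n)}}\Big(E_{ji}^{(n)}-Q_{ji}^{(n)}w_{n,i}\Big), \tag{5}$$

$$\|f_n\|\le\frac{s}{\underline d}\sum_{k=1}^n\Big(\frac{\theta}{\underline d}\Big)^k\|w_{n-k}\| . \tag{6}$$

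Apart from $f_n$, Eq. (4) is the heavy-ball method (Polyak 1964), with limiting momentum $(a-d_i)/d_i$ at node $i$. This explains the interval (1). We shall see that stability forces $\sum_{j\ne i}S_{ij}^2\le2a-1$. Under that constraint, (2) can bring $d_i$ below $a/2$, and so the momentum above one, only if $a^2<4(2a-1)$. This inequality is equivalent to (1).

### 4.2 Convergence in logarithmically many iterations

**Theorem 1** *Fix $\lambda$ in the interval (1). There are constants $c,C>0$ and $\rho_1<1$, depending only on $\lambda$, with the following property. For every sufficiently large $K$ and every power of two $p\ge K^C$, there is a $p\times p$ precision matrix with $K\le\kappa\le CK$ and $\theta\le p^{-1/3}$ such that:*

1. *$\lambda$ is admissible, $\rho(L)\le\rho_1$, and $\|\mu^{(n)}-\mu\|\le\kappa^C\rho_1^{\,n}\|\mu\|$ for all $b$ and $n$.*
2. *For some $b$, every $x\in\operatorname{span}\{b,Sb,\dots,S^{n-1}b\}$ with $n\le c\sqrt\kappa$ satisfies $\|x-\mu\|>\frac12\|\mu\|$.*
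3. *If $\lambda>0$, then running (2) with any $\tilde\lambda\le c$ in place of $\lambda$ produces some $A_{ij}^{(n)}\le0$.*

By part 1, sGaBP attains relative error $\epsilon$ in $O(\log(\kappa/\epsilon))$ iterations, including those spent waiting for the precisions to settle. Part 2 applies to CG and to every other unpreconditioned Krylov method started at zero. Jacobi preconditioning changes nothing, because the diagonal is already one.

Part 3 means that, for $\lambda>0$, the maximization defining a message of GaBP or relaxed GaBP eventually becomes unbounded. It also forces the convergence fix, with loading $\tilde\lambda I$, to take $\tilde\lambda>c$. With exact inner solves, that method multiplies the error along the lowest eigenvector by $\tilde\lambda/(\tilde\lambda+\sigma)$. It therefore needs $\Omega(\kappa)$ outer iterations.

The construction has two parts. A well-conditioned background matrix fixes the precisions, giving half of the nodes a momentum slightly above one. A modification of small rank then creates long cycles, along which a signal is first amplified and afterwards damped. Amplification over $J$ steps produces an eigenvalue of $S$ that is exponentially small in $J$. The convergence factor is controlled by the average gain around the cycle, which stays below one.

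### 4.3 Lower bounds for every matrix

For $|\lambda-3|\ge2\sqrt3$ put $\Delta=\sqrt{\lambda^2-6\lambda-3}=\sqrt{a^2-4(2a-1)}$.

**Theorem 2** *Let $\lambda$ be admissible for a precision matrix $S$, and let $N=N(S,\lambda)$. Then $\Lambda<2a$, so that $\lambda>-\frac12$, and the following hold.*

1. *If $\lambda\ne0$, then $N+1\ge c\log\frac1{2\sigma}$, where $c>0$ depends only on $\lambda$.*
2. *If $|\lambda-3|=2\sqrt3$, then $N+1\ge\min\big\{\frac18\sqrt{a/\sigma},\ a/(32\theta)\big\}$.*
3. *If $|\lambda-3|>2\sqrt3$ and $\theta\le\Delta/4$, then $N+2\ge\Delta/(8\sigma)$.*
4. *If $\lambda\ge7$, then $N+2\ge\kappa/128$.*

*In particular, if $\Lambda\ge16$, then $N\ge\kappa/128-2$ for every admissible $\lambda$.*

The last statement covers, for instance, every $S$ with a principal submatrix of order 31 whose off-diagonal entries are at least $\frac12$. By contrast, the optimal values that Kamper et al. (2018) report in their synchronous examples, such as $0.34$ and $1.29$, lie well inside (1).

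### 4.4 The exact range of acceleration

Define the best-case iteration count for matrices with small off-diagonal entries by

$$N^*(\lambda,K)=\lim_{\theta_0\downarrow0}\ \min\{N(S,\lambda):\ \kappa\ge K,\ \theta\le\theta_0,\ \lambda\text{ admissible for }S\}.$$

The dimension is unrestricted, and the limit exists by monotonicity.

**Theorem 3** *Fix $\lambda>-\frac12$ with $\lambda\ne0$. As $K\to\infty$,*

$$N^*(\lambda,K)=\begin{cases}\Theta(\log K),&|\lambda-3|<2\sqrt3,\\ \Theta(\sqrt K),&|\lambda-3|=2\sqrt3,\\ \Theta(K),&|\lambda-3|>2\sqrt3,\end{cases}$$

*with constants depending on $\lambda$. In the first case, and for $\lambda\ge7$, the same orders hold without the restriction on $\theta$.*

## 5 Selection of the regularization

Kamper et al. (2018) select $\lambda$ by a line search or by heuristics with a fixed step size. The next result shows that, when $\sigma$ and $\theta$ are small, large gains occur only near the smallest admissible values.

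**Theorem 4** *For each $\lambda_1\in(0,7)$ there is a constant $C$ with the following property. Suppose that $\lambda_1$ and $\lambda_2\le7$ are admissible for $S$, and that $\lambda_2-\lambda_1\ge C(\sqrt\sigma+\theta)$. Then at $\lambda_2$,*

$$\rho(L)\ge1-\frac{8\sigma}{\lambda_2-\lambda_1}.$$

Take the matrices of Theorem 1 for some $\lambda>0$, and a fixed finite grid in $(0,7]$ that does not contain $\lambda$. For large $K$, no grid point below $\lambda$ is admissible, since Theorem 4 would then contradict $\rho(L)\le\rho_1$. Admissible grid points above $\lambda$ have $1-\rho(L)=O(1/\kappa)$. Restricting $\lambda$ to a fixed grid can therefore cost a factor of order $\kappa$ in $1-\rho(L)$.

## 6 Concluding remarks and further research

A single regularization parameter can make belief propagation exponentially faster than CG on matrices where the unregularized method fails. For small off-diagonal entries, logarithmic iteration counts are possible exactly on the interval (1).

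The examples are designed for a given $\lambda$, and their dimension is a large power of $\kappa$. They describe the limits of the method and say nothing about its typical performance. For matrices with large off-diagonal entries, we have not determined the best-case order when $3+2\sqrt3\le\lambda<7$ or $-\frac12<\lambda\le3-2\sqrt3$. It would also be useful to know whether a cheap preconditioner can create the structure of Theorem 1 in a given system.

## Appendix 1: Proofs

### Proof of Lemma 1

Substituting the definition of $E^{(n)}_{ji}$ into the first equation of (3) gives

$$D_n\mu^{(n)}=b+(aI-S)\mu^{(n-1)}-T_n\mu^{(n-2)}+f_n. \tag{7}$$

Subtracting $D_n\mu=b+(aI-S)\mu-T_n\mu$ gives (4).

Since $d_i^{(n)}=A_{ij}^{(n)}+Q_{ji}^{(n)}$, the second equation of (3) reads

$$V_{ij}^{(n+1)}+S_{ij}\mu_i^{(n)}=\frac{S_{ij}}{A_{ij}^{(n)}}\Big(V_{ji}^{(n)}-Q_{ji}^{(n)}\mu_i^{(n)}\Big).$$

Inserting $V_{ji}^{(n)}=E_{ji}^{(n)}-S_{ij}\mu_j^{(n-1)}+Q_{ji}^{(n)}\mu_i^{(n-2)}$ yields (5).

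Iterating (5) from $E^{(0)}=0$, we obtain

$$|E_{ij}^{(n)}|\le\frac{S_{ij}^2}{\underline d}\sum_{k=1}^n\Big(\frac\theta{\underline d}\Big)^k|w_{n-k,\,i_k}|,$$

where $i_k=i$ for odd $k$ and $i_k=j$ for even $k$. Now sum over $i$. The symmetric matrix with off-diagonal entries $S_{ij}^2$ and zero diagonal has row sums at most $s$, and hence norm at most $s$. This proves (6). □

### Proof of Theorem 1

We need two lemmas. The first supplies matrices with two eigenvalues and small entries.

**Lemma 2** *Fix $u>0$ and let $m\ge2$ be a power of two. There are an orthogonal $m\times m$ matrix $F$ with entries $\pm m^{-1/2}$, and numbers $\xi_t\in\{-u,1/u\}$, with the following property. All entries of $Y=F\operatorname{diag}(\xi_t)F'$ are $O(\sqrt{\log m/m})$, and each row of $Y$ has squared length $1+O(\sqrt{\log m/m})$.*

*Proof* Let $F$ be a normalized Sylvester–Hadamard matrix, and choose the $\xi_t$ independently with mean zero. Each $Y_{ij}$ has the form $m^{-1}\sum_t\pm\xi_t$. Hoeffding's inequality gives

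$$\Pr(|Y_{ij}|>x)\le2\exp\{-2mx^2/(u+1/u)^2\}.$$

Take $x=(u+1/u)\sqrt{2\log m/m}$ and use a union bound. The row lengths follow from $Y^2=I+(1/u-u)Y$. □

The second lemma compares sGaBP with a stationary two-step iteration. For symmetric $\bar S$ and positive diagonal $\bar D$, put

$$H(\bar S,\bar D)=\begin{bmatrix}\bar D^{-1}(aI-\bar S)&-\bar D^{-1}(aI-\bar D)\\ I&0\end{bmatrix}.$$

**Lemma 3** *Divide the nodes into one or two classes $\mathcal I_k$. Let $v_{kl}>0$ and $\bar d_k>0$ satisfy*

$$\bar d_k=a-\sum_l v_{kl}/\bar d_l,\qquad \rho(P)<1,\quad\text{where } P_{kl}=v_{kl}/(\bar d_k\bar d_l). \tag{8}$$

*Let $\bar D$ be diagonal with entry $\bar d_k$ on $\mathcal I_k$. Suppose that $\|\bar S\|\le2a$ and that $\|H(\bar S,\bar D)^n\|\le B\rho_0^n$ for all $n\ge 0$, where $B\ge1$ and $0<\rho_0<1$. Put $\eta=p^{-1/3}$, and let $S$ be a precision matrix with*

$$\theta\le\eta,\qquad\|S-\bar S\|\le\eta,\qquad\Big|\sum_{j\in\mathcal I_l,\,j\ne i}S_{ij}^2-v_{kl}\Big|\le\eta\quad(i\in\mathcal I_k). \tag{9}$$

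*There is a constant $C$, depending only on $a,v,\bar d,\rho_0$, such that the following hold when $p\ge CB^{12}$. The value $\lambda$ is admissible, $\rho(L)\le\rho_1:=(1+\rho_0)/2$, and $\|e_n\|\le(2B)^C\rho_1^n\|\mu\|$ for all $b$ and $n$.*

*Proof* We begin with the precisions. Writing $A_{ii}^{(n)}=d_i^{(n)}$, we have $A_{ij}^{(0)}=a$ and

$$A_{ij}^{(n+1)}=a-\sum_{t\ne i,j}S_{ti}^2/A_{ti}^{(n)}. \tag{10}$$

Let $\chi>0$ be a Perron vector of $P$, and fix $\gamma\in(\rho(P),1)$. Suppose that on the right of (10) we replace $A_{ti}^{(n)}$ by $\bar d_l(1+x\chi_l)$ for $t\in\mathcal I_l$, where all $x\chi_l\ge-\frac12$. By (8) and (9), the result for $i\in\mathcal I_k$ is within $C_0\eta$ of

$$\bar d_k\Big(1+\sum_lP_{kl}\frac{x\chi_l}{1+x\chi_l}\Big).$$

The sum is at most $\gamma x\chi_k$ for $x\ge0$, and at least $\gamma x\chi_k$ for negative $x$ close to zero.

Choose $C_1$ with $(1-\gamma)C_1\bar d_k\chi_k\ge C_0$ and $\bar d_k(1+C_1\chi_k)\ge a$ for all $k$. The right side of (10) is increasing in positive arguments. For small $\eta$, induction therefore gives

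$$\bar d_k(1-C_1\eta\chi_k)\le A_{ij}^{(n)}\le\bar d_k\big(1+C_1(\eta+\gamma^n)\chi_k\big)\qquad(i\in\mathcal I_k).$$

Thus $d_i^{(n)}\ge\bar d_k/2$, the messages are proper, and $\|D_n-\bar D\|=O(\eta+\gamma^n)$.

For the means, use the state $x_n=(e_{n-1},e_{n-2},p^{7/12}E^{(n)})$, with $E^{(n)}$ regarded as a vector. Equations (4) and (5) have the form $x_{n+1}=H_nx_n$. By the Cauchy–Schwarz inequality,

$$\|f_n\|\le\sqrt p\,\|E^{(n)}\|\le p^{-1/12}\|x_n\|,$$

and hence $\|w_n\|=O(\|x_n\|)$. Since $\sum_{j\neq i}S_{ij}^6=O(\eta^4)$, Eq. (5) gives

$$p^{7/12}\|E^{(n+1)}\|=O\big(\eta+p^{7/12}\eta^2\big)\|x_n\|=O(p^{-1/12})\|x_n\|.$$

With $\bar H=H(\bar S,\bar D)\oplus0$, it follows that $\|H_n-\bar H\|=O(p^{-1/12}+\gamma^n)$.

The norm $\|x\|_*=\sup_{n\ge0}\rho_0^{-n}\|\bar H^nx\|$ satisfies $\|x\|\le\|x\|_*\le B\|x\|$ and $\|\bar H\|_*\le\rho_0$. Hence $\|H_n\|_*\le\rho_1$ once $p\ge CB^{12}$ and $n\ge n_0$, where $n_0=O(\log 2B)$. Each of the first $n_0$ steps has bounded norm, so together they contribute a factor $(2B)^{O(1)}$. Since $\|x_0\|=\sqrt2\|\mu\|$, the error bound follows. Also, $H_\infty=\lim H_n$ has spectral radius at most $\rho_1$.

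Finally, take $b=0$ and fix the precisions at their limits. The derivation of (4) and (5) is then valid for arbitrary initial means and mean messages. So $H_\infty$ is similar to the update of $(V^{(n)},\mu^{(n-1)},\mu^{(n-2)})$. That update is block triangular with $L$ as a diagonal block, which gives $\rho(L)\le\rho_1$. □

We now prove the theorem. All constants depend only on $\lambda$.

**Step 1: the background.** Since $a^2<4(2a-1)$, we can choose $u$ with

$$\frac{a}{2(2a-1)}<u<\frac2a .$$

Then $1+a\xi/2\in(0,2a)$ for both $\xi\in\{-u,1/u\}$. For small $\delta,\zeta\ge0$, put

$$\bar d_1=\frac a2-\delta,\qquad \bar d_2=\frac{3a}4,\qquad \bar t_k=a-\bar d_k,$$

$$v_{12}=v_{21}=\zeta^2,\qquad v_{11}=\bar d_1\bar t_1-\zeta^2\frac{\bar d_1}{\bar d_2},\qquad v_{22}=\bar d_2\bar t_2-\zeta^2\frac{\bar d_2}{\bar d_1}.$$

The equations in (8) hold. Define the $2\times2$ matrices

$$X=(\sqrt{v_{kl}}),\qquad Z_\xi=I+\xi X,\qquad D_\circ=\operatorname{diag}(\bar d_1,\bar d_2),\qquad T_\circ=aI-D_\circ .$$

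At $\delta=\zeta=0$ we have $X=\operatorname{diag}(a/2,\sqrt3a/4)$, so both $Z_\xi$ have spectrum in $(0,2a)$. Also $v_{kk}>0$, and $v_{11}>\frac14$ if $\lambda>0$. Keeping $\delta=0$, fix $\zeta>0$ so small that these properties persist. The positive matrix $P$ then has row sums $1$ and $\frac13$, so $\rho(P)<1$.

We claim that also $\rho(H(Z_\xi,D_\circ))<1$. A nonzero eigenvalue $x$ satisfies

$$\big(x^2D_\circ-x(aI-Z_\xi)+T_\circ\big)y=0$$

for a unit vector $y\in\mathbb C^2$. Here $y_2\ne0$, since otherwise the second row gives $x\xi\zeta y_1=0$. Multiplying by $y^*$ gives a real quadratic $\alpha_2x^2-\alpha_1x+\alpha_0=0$ with

$$\alpha_0>0,\qquad\alpha_2-\alpha_0=\tfrac a2|y_2|^2>0,\qquad|\alpha_1|<a=\alpha_2+\alpha_0 .$$

Both roots of such a quadratic lie in the open unit disc, which proves the claim.

Now fix $\delta>0$ so small that the properties of $Z_\xi$ and $v$ and the two spectral radius bounds persist, and that

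$$g=\sqrt{\bar t_1/\bar d_1}>1,\qquad h=\sqrt{\bar t_2/\bar d_2}=1/\sqrt3\qquad\text{satisfy}\qquad\varrho:=(g^3h)^{1/4}<1 .$$

Fix $\rho_0<1$ larger than $\varrho$ and than both $\rho(H(Z_\xi,D_\circ))$.

**Step 2: the cycles.** Let $J$ be a positive multiple of four. Consider $2J$ copies of $\mathbb R^2$, called layers and numbered cyclically. Let $R_\varphi$ denote rotation by $\varphi\in[0,\pi/2]$, and put $\Gamma=\operatorname{diag}(g,h)$. Define $W=W_\varphi$ to map layer $k$ to layer $k+1$, by $R_\varphi\Gamma$ for $1\le k\le J$ and by $R_{\pi/2}\Gamma$ for $J<k\le2J$.

Each factor has norm $g$, and $(R_{\pi/2}\Gamma)^2=-ghI$. A full circuit starting at layer 1 therefore has norm at most $g^J(gh)^{J/2}=\varrho^{2J}$. Any $n$ consecutive factors consist of such circuits and fewer than $4J$ further factors. Hence

$$\|W^n\|\le(g/\varrho)^{4J}\varrho^n . \tag{11}$$

Let $\hat D$ and $\hat T$ act on each layer as $D_\circ$ and $T_\circ$. Then $W'W=\hat D^{-1}\hat T$. Define

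$$G_\varphi=\hat D^{1/2}(I-W)'(I-W)\hat D^{1/2}=aI-\hat D^{1/2}(W+W')\hat D^{1/2}.$$

This matrix is positive definite by (11). Its norm is at most $2a$, because $2aI-G_\varphi=\hat D^{1/2}(I+W)'(I+W)\hat D^{1/2}$.

In the variables $y_n=\hat D^{1/2}e_n$, the recursion $\hat De_n=(aI-G_\varphi)e_{n-1}-\hat Te_{n-2}$ factorizes as

$$y_n-Wy_{n-1}=W'(y_{n-1}-Wy_{n-2}).$$

Its solution is

$$y_n=W^{n+1}y_{-1}+\sum_{k=0}^nW^{n-k}(W')^{k+1}(y_{-1}-Wy_{-2}).$$

By (11) and $\varrho<\rho_0$, we have, uniformly in $\varphi$, $J$ and $n$,

$$\|H(G_\varphi,\hat D)^n\|=O\big((g/\varrho)^{8J}\rho_0^n\big). \tag{12}$$

Next we locate the smallest eigenvalue of $G_\varphi$. For $\varphi=\pi/2$ we have $\|W^2\|=gh<1$, so $\|(I-W)^{-1}\|\le(1+g)/(1-gh)$. The smallest eigenvalue is then at least $\bar d_1(1-gh)^2/(1+g)^2$. Let $\bar\tau>0$ be the minimum of this number and the eigenvalues of the two $Z_\xi$. It does not depend on $J$.

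For $\varphi=0$, consider the entry of $(I-W)^{-1}=\sum_nW^n$ leading from the first coordinate of layer 1 to the first coordinate of layer $J+1$. It equals $g^J/(1-\varrho^{2J})\ge g^J$, so the smallest eigenvalue of $G_0$ is at most $ag^{-2J}$.

Put $\tau_0=1/(2K)$, and take the least $J$ with $ag^{-2J}\le\tau_0$. Then $J=O(\log K)$. By continuity, every number in $[\tau_0,\bar\tau]$ is the smallest eigenvalue of some $G_\varphi$. Let $r=\lfloor\frac14\sqrt{\bar\tau/\tau_0}\rfloor$, and choose $\varphi_0,\dots,\varphi_r$ so that these smallest eigenvalues are

$$\tau_j=\frac{\bar\tau+\tau_0}2-\frac{\bar\tau-\tau_0}2\cos\frac{j\pi}r,\qquad j=0,\dots,r.$$

**Step 3: assembly and part 1.** Let $m=p/2$, and take $F$ and $Y$ from Lemma 2. Identify $\mathbb R^p$ with $\mathbb R^m\otimes\mathbb R^2$, the second factor indicating the class of a node. Put $\bar D=I\otimes D_\circ$.

If $F_t$ is column $t$ of $F$, then on the plane $F_t\otimes\mathbb R^2$ the matrices $I+Y\otimes X$ and $\bar D$ act as $Z_{\xi_t}$ and $D_\circ$. Use the first $m_0=2J(r+1)$ of these planes as layers. Define $\bar S$ to equal $G_{\varphi_0}\oplus\dots\oplus G_{\varphi_r}$ on their sum, and $I+Y\otimes X$ on the orthogonal complement.

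The matrix $\bar S$ has smallest eigenvalue $\tau_0$ and norm at most $2a$. By Step 1 and (12), $\|H(\bar S,\bar D)^n\|\le B\rho_0^n$ with $B=K^{O(1)}$.

The symmetric matrix $\bar S-(I+Y\otimes X)$ has norm at most $2a$ and is supported on the sum of the first $m_0$ planes. The projection of any coordinate vector onto that sum has squared length $m_0/m$. Each row of the difference therefore has length at most $2a\sqrt{m_0/m}$.

Let $S$ be $\bar S$ with its diagonal reset to one. By the last estimate and Lemma 2, all three quantities in (9) are $O(\sqrt{(m_0+\log p)/p})$. Since $m_0=O(\sqrt K\log K)$, taking $p\ge K^C$ with $C$ large ensures that $m_0\le m$, that (9) holds, that $\eta\le\tau_0^2$, and that $p$ is large enough for Lemma 3.

In particular $|\sigma-\tau_0|\le\tau_0^2$, so $S$ is a precision matrix with $K\le\kappa=O(K)$. Lemma 3 now gives part 1.

**Step 4: part 2.** Let $\ell_j$ be the Lagrange polynomials for $\tau_0,\dots,\tau_r$. The signs of $\ell_j(0)$ alternate. So do the values $\pm1$ taken at these points by the Chebyshev polynomial of degree $r$ for $[\tau_0,\bar\tau]$. Interpolating that polynomial at zero gives

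$$\sum_j|\ell_j(0)|=\cosh\Big(2r\operatorname{artanh}\sqrt{\tau_0/\bar\tau}\Big)\longrightarrow\cosh\tfrac12<2\qquad(K\to\infty).$$

The $\tau_j$ are at least $\tau_0$, and their gaps are at least $(\bar\tau-\tau_0)/r^2\ge\tau_0$. Hence $S$ has distinct eigenvalues $\tilde\tau_j$ with $|\tilde\tau_j-\tau_j|\le\tau_0^2$, and corresponding orthonormal eigenvectors $y_j$.

Let $\tilde\ell_j$ be the Lagrange polynomials for the $\tilde\tau_j$. Since $|\ell_j(0)|=\prod_{i\ne j}\tau_i/|\tau_i-\tau_j|$, we have $|\tilde\ell_j(0)|=(1+O(r\tau_0))|\ell_j(0)|$. Thus $\Sigma=\sum_j|\tilde\ell_j(0)|<2$ for large $K$.

Take the unit vector $\mu=\sum_j(|\tilde\ell_j(0)|/\Sigma)^{1/2}y_j$ and put $b=S\mu$. If $x\in\operatorname{span}\{b,\dots,S^{r-1}b\}$, then $\mu-x=q(S)\mu$ for a polynomial $q$ of degree at most $r$ with $q(0)=1$. By the Cauchy–Schwarz inequality,

$$1\le\sum_j|\tilde\ell_j(0)|\,|q(\tilde\tau_j)|\le\Sigma\,\|q(S)\mu\| .$$

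So $\|x-\mu\|>\frac12$. Since $r=\Omega(\sqrt\kappa)$, part 2 follows.

**Step 5: part 3.** Let $\lambda>0$. Fix $v_0\in(\frac14,v_{11})$ and put $c_0=\sqrt{v_0}-\frac12$. Suppose that some $\tilde\lambda\le c_0$ keeps $A_{ij}^{(n)}$ positive on every edge for all $n$.

Let $\alpha_n$ be the largest of these numbers with $i\in\mathcal I_1$. For large $p$, (9) and (10) give

$$\alpha_{n+1}\le1+\tilde\lambda-\frac{v_0}{\alpha_n}\le\alpha_n+1+c_0-2\sqrt{v_0}=\alpha_n-c_0 .$$

This contradicts positivity. □

### Proof of Theorem 2

We first derive the consequences of admissibility. For proper messages, put $\beta_{ij}=S_{ij}^2/(A_{ij}A_{ji})$. The limit of (2) gives

$$d_i=A_{ij}(1-\beta_{ij}),\qquad 0\le\beta_{ij}<1,\qquad a-d_i=d_i\sum_j\frac{\beta_{ij}}{1-\beta_{ij}}. \tag{13}$$

For real $z$ with all $z^2\beta_{ij}<1$, define the symmetric matrix $M(z)$ by

$$M_{ii}(z)=d_i-\lambda z+d_i\sum_j\frac{z^2\beta_{ij}}{1-z^2\beta_{ij}},\qquad M_{ij}(z)=zS_{ij}\frac{1-\beta_{ij}}{1-z^2\beta_{ij}},$$

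with zero entries for non-neighbours. By (13), $M(1)=S$ and $M(-1)=2aI-S$.

**Lemma 4** *If $z\ne0$ and $M(z)$ is singular, then $1/z$ is an eigenvalue of $L$. If $\lambda$ is admissible, then $M(z)$ is positive definite on $[-1,1]$, and*

$$\Lambda<2a,\qquad\sum_{j\ne i}S_{ij}^2\le2a-1,\qquad d_i^{(n)}\ge\frac{\lambda^2}{4a}.$$

*Proof* Let $M(z)y=0$ with $y\neq0$, and set

$$\tilde V_{ji}=-M_{ij}(z)y_j-\frac{z^2\beta_{ij}}{1-z^2\beta_{ij}}d_iy_i .$$

Then $d_iy_i=\lambda zy_i+\sum_j\tilde V_{ji}$. Substitution using (13) gives $\tilde V_{ij}=-z(S_{ij}/A_{ij})(d_iy_i-\tilde V_{ji})$. Hence $L$ maps $(\tilde V,zy)$ to $(\tilde V/z,y)$, which proves the first statement.

If $\rho(L)<1$, then $M(z)$ is nonsingular on $[-1,1]$. It is positive definite there because $M(0)=\operatorname{diag}(d_i)$ is. Taking $z=-1$ gives $\Lambda<2a$, and so $(S^2)_{ii}\le2aS_{ii}=2a$.

Finally, (13) gives $0<M_{ii}(z)\le d_i-\lambda z+az^2$ on $[-1,1]$. Take $z=\lambda/(2a)$, which lies in that interval since $a>\frac12$, and use $d_i^{(n)}\ge d_i$. □

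For the rest of the proof, let $\mu$ be a unit eigenvector for $\sigma$, so that $\|b\|=\sigma$. By definition, $\|\mu^{(N)}\|\ge\frac12$. Put $s=2a-1$.

**Part 1.** Let $\underline d=\lambda^2/(4a)$. By (7),

$$\underline d\,\|\mu^{(n)}\|\le\sigma+a\|\mu^{(n-1)}\|+a\|\mu^{(n-2)}\|+\|f_n\| .$$

Put $C=\max\{2,\ 2/\underline d,\ (1+2a+4s/\underline d^2)/\underline d\}$. Using (6), $\theta<1$ and $w_k=\mu^{(k)}-\mu^{(k-2)}$, induction gives $\|\mu^{(n)}\|\le C^{n+1}\sigma$. Thus $(N+1)\log C\ge\log\frac1{2\sigma}$.

**An energy inequality.** Suppose that $|\lambda-3|\ge2\sqrt3$. Put $d_*=(a+\Delta)/2$ and $t_*=(a-\Delta)/2$, so that $d_*t_*=s$. Since $a-s/d_*=d_*$, induction in (2) gives $d_i^{(n)}\ge d_*$. Hence $D_n-T_n\succeq\Delta I$.

Rewrite (4) as

$$\tfrac a2(e_n-2e_{n-1}+e_{n-2})+Se_{n-1}=f_n-\tfrac12(D_n-T_n)w_n .$$

The inner product of the left side with $w_n$ is $\Psi_n-\Psi_{n-1}$, where

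$$\Psi_n=\tfrac a2\|e_n-e_{n-1}\|^2+e_n'Se_{n-1}.$$

We have $\Psi_{-1}=\sigma$. With $x_n=e_n+e_{n-1}$ and $y_n=e_n-e_{n-1}$,

$$4\Psi_n=x_n'Sx_n+y_n'(2aI-S)y_n\ge0. \tag{14}$$

If $\theta<d_*$, then (6) and the Cauchy–Schwarz inequality give

$$\sum_{k=0}^nw_k'f_k\le\frac{t_*\theta}{d_*-\theta}\sum_{k=0}^n\|w_k\|^2 .$$

Summing the energy differences, we obtain

$$\Psi_n+\nu\sum_{k=0}^n\|w_k\|^2\le\sigma,\qquad\text{where }\ \nu=\frac\Delta2-\frac{t_*\theta}{d_*-\theta}. \tag{15}$$

**Parts 3 and 4.** The sum $\mu^{(N)}=w_N+w_{N-2}+\cdots$ has at most $N/2+1$ terms. If $\nu>0$, then (14) and (15) give $\frac14\le(N/2+1)\sigma/\nu$. Equivalently,

$$N+2\ge\frac{\nu}{2\sigma}.$$

If $\Delta>0$ and $\theta\le\Delta/4$, then $d_*-\theta\ge t_*$ and $\nu\ge\Delta/4$. This proves part 3.

If $a\ge8$, the polynomial $t^2-at+2a-1$, whose roots are $t_*$ and $d_*$, is non-positive at $t=3$. Hence $t_*\le3$, $d_*\ge5$ and $\Delta\ge a-6$. Since $\theta<1$,

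$$\nu\ge\frac{a-6}2-\frac34\ge\frac a{32}>\frac\Lambda{64}.$$

This proves part 4. If $\Lambda\ge16$, then $\Lambda<2a$ forces $\lambda>7$, which gives the final statement of the theorem.

**Part 2.** Here $\Delta=0$. We may assume that $N+1\le a/(32\theta)$. Then $\theta\le a/32$ and $\nu\ge-2\theta$.

Since $w_k=x_k-x_{k-1}=y_k+y_{k-1}$, Eq. (14) gives

$$2a\|w_k\|^2=w_k'Sw_k+w_k'(2aI-S)w_k\le8(\Psi_k+\Psi_{k-1}).$$

Let $\Psi^*=\max_{-1\le k\le N}\Psi_k$. By (15), $\Psi^*\le\sigma+16\theta(N+1)\Psi^*/a$, so $\Psi^*\le2\sigma$. Consequently $\|w_k\|\le4\sqrt{\sigma/a}$ for $k\le N$, and $\frac12\le4(N+1)\sqrt{\sigma/a}$. □

### Proof of Theorem 3

If $\lambda$ is admissible and $\kappa\ge K$, then $\sigma<2a/K$. All the lower bounds therefore follow from Theorem 2, whose parts 1 and 4 do not restrict $\theta$. The upper bound inside (1) follows from Theorem 1 on letting $p\to\infty$.

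It remains to prove an upper bound $O(\Delta K+\sqrt K)$ for $|\lambda-3|\ge2\sqrt3$. Put

$$\tau=\frac1{2K},\qquad v=(1-\tau)(2a-1-\tau),\qquad u=\frac{1-\tau}{\sqrt v}.$$

Take $Y$ from Lemma 2 with $m=p$. The eigenvalues of $\bar S=I+\sqrt v\,Y$ are $\tau$ and $2a-\tau$. Both occur for large $p$, since $\operatorname{tr}Y=o(p)$. Let $S$ be $\bar S$ with its diagonal reset to one. For fixed $K$ and large $p$, it is a precision matrix with $\kappa\ge K$, and it satisfies (9) with one class.

With $\psi=2a\tau-\tau^2>0$ we have

$$a^2-4v=\Delta^2+4\psi,\qquad(a-\tau)^2-4v=\Delta^2+3\psi .$$

We may therefore define $\alpha>\beta>0$ by $a=2\sqrt v\cosh\alpha$ and $a-\tau=2\sqrt v\cosh\beta$. The value $\bar d=\sqrt v\,e^\alpha$ satisfies (8), and $H(\bar S,\bar dI)$ splits into $2\times2$ blocks with eigenvalues among $\pm e^{-\alpha\pm\beta}$. By Lemma 3, $\lambda$ is admissible for large $p$.

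Now fix $n$ and let $p\to\infty$. By induction in (10), uniformly in $i$,

$$d_i^{(n)}\to\sqrt v\,\frac{\sinh((n+2)\alpha)}{\sinh((n+1)\alpha)} .$$

Moreover, $\|S-\bar S\|\to0$, and $f_n\to0$ uniformly over unit vectors $\mu$ by (6). On the two eigenspaces of $\bar S$, the limiting form of (4) for $y_n=\sinh((n+2)\alpha)\,e_n$ is

$$y_n=\pm2\cosh\beta\;y_{n-1}-y_{n-2},\qquad y_{-2}=0 .$$

Hence, uniformly in $b\neq0$,

$$\frac{\|e_n\|}{\|\mu\|}\to\frac{\sinh\alpha}{\sinh\beta}\cdot\frac{\sinh((n+2)\beta)}{\sinh((n+2)\alpha)}\le\sqrt{\tfrac43}\;e^{-(n+2)(\alpha-\beta)} .$$

Finally,

$$\alpha-\beta\ge\frac{\cosh\alpha-\cosh\beta}{\sinh\alpha}\ge\frac{\tau}{\sqrt{\Delta^2+8a\tau}} .$$

As $\sqrt{4/3}\,e^{-1}<\frac12$, we get $N(S,\lambda)\le\lceil\sqrt{\Delta^2+8a\tau}/\tau\rceil$ for all large $p$. This is $O(\Delta K+\sqrt K)$. □

### Proof of Theorem 4

Put $\delta=\lambda_2-\lambda_1$. Induction in (10) gives $d_i(\lambda_2)\ge d_i(\lambda_1)+\delta$. By Lemma 4, at both parameter values we have

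$$d_i\ge\underline d:=\lambda_1^2/32,\qquad\beta_{ij}\le S_{ij}^2/\underline d^2,\qquad\sum_{j\ne i}S_{ij}^2\le15 .$$

Since $\theta\le7/C$, a large $C$ ensures $\beta_{ij}\le\frac18$. Thus $M(z)$ is defined on $[0,2]$.

Let $D=\operatorname{diag}(d_i)$, $T=aI-D$ and $z=1+x$ with $|x|\le1$. The matrix $M(z)-\big[(1+x)S-x(D-T)+x^2T\big]$ has off-diagonal and diagonal entries

$$\frac{z(z^2-1)S_{ij}\beta_{ij}}{1-z^2\beta_{ij}}\qquad\text{and}\qquad d_i\sum_j\frac{z^2(z^2-1)\beta_{ij}^2}{(1-z^2\beta_{ij})(1-\beta_{ij})}.$$

Its absolute row sums, and hence its norm, are at most $C_1\theta|x|$, where $C_1$ depends only on $\lambda_1$.

Let $y$ be a unit eigenvector for $\sigma$. Let $\omega_k$ be the value of $y'(D-T)y$ at $\lambda_k$, so that $\omega_2\ge\omega_1+\delta$. At $\lambda_k$,

$$y'M(1+x)y\le(1+x)\sigma-x\omega_k+8x^2+C_1\theta|x| . \tag{16}$$

At $\lambda_1$, take $x=-\sqrt\sigma$. The left side of (16) is positive by Lemma 4, so $\omega_1\ge-9\sqrt\sigma-C_1\theta$. For large $C$ it follows that $\omega_2-C_1\theta\ge\delta/2$.

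At $\lambda_2$, take $x=8\sigma/\delta$. If $C>16$, then $x\le1$ and (16) gives

$$y'M(1+x)y\le2\sigma-4\sigma+512\sigma^2/\delta^2<0 .$$

Since $M(1)=S$ is positive definite, $M(z)$ is singular for some $z\in(1,1+x)$. Lemma 4 gives $\rho(L)\ge1/(1+x)\ge1-8\sigma/\delta$. □

## References

Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

Donoho, D.L., Maleki, A., Montanari, A.: Message-passing algorithms for compressed sensing. Proc. Natl. Acad. Sci. **106**, 18914–18919 (2009)

El-Kurdi, Y., Giannacopoulos, D., Gross, W.J.: Relaxed Gaussian belief propagation. In: IEEE International Symposium on Information Theory (2012)

Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. Numer. Math. **33**, 181–193 (1979)

Johnson, J.K., Bickson, D., Dolev, D.: Fixing convergence of Gaussian belief propagation. In: IEEE International Symposium on Information Theory (2009)

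Kamper, F., du Preez, J.A., Steel, S.J., Wagner, S.: Regularized Gaussian belief propagation. Stat. Comput. **28**, 653–672 (2018)

Kamper, F., Steel, S.J., du Preez, J.A.: On the convergence of Gaussian belief propagation with nodes of arbitrary size. J. Mach. Learn. Res. **20**(165), 1–37 (2019)

Kamper, F., Steel, S.J., du Preez, J.A.: Regularized Gaussian belief propagation with nodes of arbitrary size. J. Mach. Learn. Res. **21**(101), 1–42 (2020)

Malioutov, D.M., Johnson, J.K., Willsky, A.S.: Walk-sums and belief propagation in Gaussian graphical models. J. Mach. Learn. Res. **7**, 2031–2064 (2006)

Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. **4**(5), 1–17 (1964)

Rebeschini, P., Tatikonda, S.: Accelerated consensus via min-sum splitting. arXiv:1706.03807 (2017)

Trefethen, L.N., Embree, M.: Spectra and Pseudospectra. Princeton University Press, Princeton (2005)

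Watanabe, Y.: Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381 (2026)

Watanabe, Y., Fukumizu, K.: Graph zeta function in the Bethe free energy and loopy belief propagation. In: Advances in Neural Information Processing Systems 22 (2009)

Weiss, Y., Freeman, W.T.: Correctness of belief propagation in Gaussian graphical models of arbitrary topology. Neural Comput. **13**, 2173–2200 (2001)

Zhang, Z., Fu, M.: On convergence rate of the Gaussian belief propagation algorithm for Markov networks. arXiv:1903.02658 (2019)
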